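\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}^-}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\xbar}[1]{\overline{X}_{#1}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\eb}{\overline{\eta}}
\newcommand{\gb}{\overline{\gamma}}
\newcommand{\bb}{\overline{\beta}}
\newcommand{\zb}{\overline{\zeta}}
\newcommand{\ub}{\overline{u}}
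\newcommand{\Fn}{F^{(n)}}
\newcommand{\Xn}{X^{(n)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Cauchy rigidity and least favourable laws for stochastic dominance between linear combinations of risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For i.i.d.\ risks without a finite mean, diversification can make a portfolio stochastically larger. The Cauchy law, under which all portfolios have the same distribution, has been proposed as the least favourable case for testing such a relation. We examine this proposal by means of a rigidity theorem. Suppose that every convex combination of the risks dominates a single risk, and fix $s\geq4$. If the distribution function of the mean of $s$ risks meets that of one risk at a single point, at a height strictly between 0 and 1, then the law is Cauchy. Approximate contact, at a height bounded away from 0 and 1, forces the law to be uniformly close to a Cauchy law. No smoothness, support or tail condition is needed. As a consequence, at nominal levels below $1/2$, the Cauchy-calibrated Kolmogorov--Smirnov test has exact asymptotic size, uniformly over this class. Under the stronger hypothesis that dominance follows the majorization order, the Cauchy law is asymptotically least favourable for comparing means of sizes $s>r$ if and only if $s\geq r+2$. In contrast, if the hypothesis is only that one given convex combination of two or more risks dominates a single risk, the Cauchy law is never least favourable. The test then over-rejects at all sufficiently small levels, and its asymptotic size approaches one as the weights concentrate on one risk.
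\end{abstract}

\section{Introduction}\label{sec:intro}

Pooling independent losses is meant to make them easier to bear, but for very heavy tails it can have the opposite effect. \citet{CEW} proved that every convex combination of independent and identically distributed (i.i.d.) Pareto risks with infinite mean is stochastically larger than one such risk. Following \citet{Muller}, we write $\D$ for the class of all distributions with this property. Large subclasses of $\D$ have been identified by \citet{Muller}, \citet{ALO}, \citet{Vincent} and \citet{CS}. A stronger property is that the combination increases stochastically whenever the weights become more balanced in the sense of majorization. We denote the corresponding class by $\Sch$. A sufficient condition for membership is due to \citet{CHSZ}. The Cauchy law belongs to both classes, and turns all their defining inequalities into equalities.

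\citet{LO} raised the question of how to assess these relations from data. They compare the plug-in estimators of the distribution functions of two linear combinations by a Kolmogorov--Smirnov statistic, and propose to simulate its critical value from the Cauchy law, which they expect to be least favourable. They obtain pointwise asymptotic validity at the Cauchy law and at continuous laws for which the two distribution functions are strictly ordered. They leave open the case in which the two functions touch, and report that they know no relevant example of it besides the Cauchy law.

The size of a dominance test is decided at the points of contact and of near contact \citep{LSW}. In the classical two-sample problem these points are easy to control, because the probability integral transform removes the unknown distribution. That transform does not commute with linear combinations, so here the covariance of the limit process depends on the unknown law. We therefore need to know which laws allow contact, or near contact, at even one point.

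Our main result answers this question in several natural settings. If $F\in\D$, $s\geq4$, and the distribution function of the sample mean $\xbar{s}$ meets $F$ at one point $x$ with $0<F(x)<1$, then $F$ is a Cauchy law. The conclusion is stable: if $F(x)$ stays away from 0 and 1, a small difference at $x$ forces $F$ to be close to a Cauchy law, uniformly over $\D$. The same holds for all weight vectors whose largest and smallest entries add up to at most $1/2$. In the class $\Sch$ it holds for the comparison of $\xbar{s}$ with $\xbar{r}$ whenever $s\geq r+2$, and it fails when $s=r+1$.

Classical characterizations of the Cauchy law through linear forms assume that two distributions agree everywhere \citep{KLR}. In the literature on diversification, strict inequality at every point is known for particular families: Pareto risks \citep{CEW}, strictly convex transformations of members of $\D$ with a positive density \citep{CLW}, and certain infinitely divisible laws \citep{LM}. The last paper also shows that the Cauchy process is the only nontrivial symmetric L\'evy process without a Gaussian part whose marginals all lie in $\D$. For the weights described above, our theorem gives strictness for every non-Cauchy member of the class, together with a uniform lower bound.

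The statistical consequences go in two directions. Wherever the rigidity theorem applies, the Cauchy law is asymptotically least favourable, uniformly over the null class. This also yields a Cauchy-calibrated test of the hypothesis $F\in\D$ that is consistent against every alternative. On the other hand, consider the null hypothesis that one given combination of at least two risks dominates a single risk. We show that the Cauchy law is not least favourable for it, whatever the weights. For very unbalanced weights, a true null can be rejected with limiting probability arbitrarily close to one.

Section~\ref{sec:prelim} fixes the notation and recalls the test. Section~\ref{sec:contact} states the rigidity theorem and gives two examples of contact outside its scope. Section~\ref{sec:est} provides a Gaussian approximation of the plug-in estimator that is uniform over all distributions, and bounds its variance in the Cauchy case. Section~\ref{sec:tests} contains the results on size. The proofs are collected in the Appendix.

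\section{Notation and preliminaries}\label{sec:prelim}

Let $X$ be a real random variable with cumulative distribution function (CDF) $F$, and let $X_1,X_2,\ldots$ be independent copies of it. We do not assume that $F$ is continuous. For a vector $\tb=(\theta_1,\ldots,\theta_s)$ with positive entries, we put $\tb\cdot X=\sum_j\theta_jX_j$ and denote its CDF by $F_{\tb}$. We call $\tb$ a \emph{weight vector} if its entries are positive and add up to one. The uniform weight vector of length $s$ is $\ub_s$, so that $\ub_s\cdot X=\xbar{s}$ and $F_{\ub_1}=F$. The relation $\tb\cdot X\geq_{st}\eb\cdot X$ means $F_{\tb}\leq F_{\eb}$. It is preserved by positive scaling, by adding an independent variable to both sides, and by weak limits.

Let $\Sigma_j(\tb)$ be the sum of the $j$ largest entries of $\tb$, after padding with zeros if necessary. For weight vectors, the majorization relation $\tb\prec\eb$ means that $\Sigma_j(\tb)\leq\Sigma_j(\eb)$ for all $j$.

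\begin{definition}
For a weight vector $\tb$, let $\mathcal H(\tb)=\{F:F_{\tb}\leq F\}$. Further, let
$$
\D=\bigcap_{\tb}\mathcal H(\tb),\qquad
\Sch=\{F:\ F_{\tb}\leq F_{\eb}\text{ whenever }\tb\prec\eb\}.
$$
\end{definition}

Clearly $\Sch\subset\D$. We shall use the following sufficient condition in one example.

\begin{theorem}[\citealp{CHSZ}, Theorem 1]\label{thm:chsz}
If the essential infimum of $X$ is $0$ and $1-F(1/x)$ is concave on $(0,\infty)$, then $F\in\Sch$.
\end{theorem}

The standard Cauchy CDF is $\C$, and a \emph{Cauchy law} is any member of its location-scale family. The distance from $F$ to this family is
$$
d_\C(F)=\inf_{\mu\in\R,\ \sigma>0}\ \sup_x\left|F(x)-\C\left(\tfrac{x-\mu}{\sigma}\right)\right|.
$$

Let $\F_n$ be the empirical CDF of $n$ observations from $F$, and let $\F_{n,\tb}=(\F_n)_{\tb}$ be the plug-in estimator of $F_{\tb}$. For weight vectors $\tb$ and $\eb$, the test statistic is
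$$
T_n(\tb,\eb)=\sup_x\left(\F_{n,\tb}(x)-\F_{n,\eb}(x)\right).
$$
\citet{LO} write their statistic with a norm sign, but this one-sided supremum is the quantity treated in their proofs. It is nonnegative and invariant under increasing affine transformations of the data. Let $c_{\alpha,n}$ be the $(1-\alpha)$-quantile of $\sqrt n\,T_n(\tb,\eb)$ when $F=\C$. The \emph{Cauchy-based test} rejects when $\sqrt n\,T_n(\tb,\eb)\geq c_{\alpha,n}$. We denote its rejection probability under $F$ by $R_{\alpha,n}(F)$. The weights are always fixed as $n\to\infty$.

\begin{definition}
Let $\PP$ be a class of CDFs. The Cauchy law is \emph{asymptotically least favourable} for $(\PP,\tb,\eb)$ if
$$
\lim_{n\to\infty}\ \sup_{F\in\PP}R_{\alpha,n}(F)=\alpha\qquad\text{for every }\alpha\in(0,\tfrac12).
$$
\end{definition}

\section{Contact between ordered linear combinations}\label{sec:contact}

We first list the comparisons to which our main result applies.

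\begin{definition}\label{def:adm}
Let $\tb$ and $\eb$ be weight vectors of lengths $s$ and $r$. The triple $(\PP,\tb,\eb)$ is \emph{admissible} in each of the following cases.
\begin{enumerate}
\item[(A)] $\PP=\D$, $\eb=\ub_1$, and $\max_j\theta_j+\min_j\theta_j\leq\frac12$.
\item[(B)] $\PP=\Sch$, $r<s$, $\eb\neq\ub_{s-1}$, and $\Sigma_j(\tb)<\Sigma_j(\eb)$ for $j=1,\ldots,s-1$.
\item[(C)] $\PP=\mathcal H(\ub_k)\cap\mathcal H(\ub_l)$, $\tb=\ub_{kl}$ and $\eb=\ub_1$, where $k,l\geq2$ and $\log k/\log l$ is irrational.
\end{enumerate}
\end{definition}

Case (A) includes $\xbar{s}$ against $X$ for all $s\geq4$. Case (B) includes $\xbar{s}$ against $\xbar{r}$ for all $s\geq r+2$. Case (C) assumes only two relations, for instance $\xbar{2}\geq_{st}X$ and $\xbar{3}\geq_{st}X$ for the comparison of $\xbar{6}$ with $X$. In each case, $F_{\tb}\leq F_{\eb}$ for all $F\in\PP$.

\begin{theorem}\label{thm:rigid}
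Let $(\PP,\tb,\eb)$ be admissible. For every $\eps>0$ there is $\delta>0$ with the following property. If $F\in\PP$ and, for some $x\in\R$,
$$
\eps\leq F(x)\leq1-\eps\qquad\text{and}\qquad F_{\eb}(x)-F_{\tb}(x)\leq\delta,
$$
then $d_\C(F)\leq\eps$. In particular, if $F\in\PP$ is not a Cauchy law, then $F_{\tb}(x)<F_{\eb}(x)$ at every $x$ such that $0<F(x)<1$.
\end{theorem}

The proof starts from the splitting of a weight, an operation that \citet[Section~3]{LO} use to derive one dominance relation from another. Contact at one point for a derived relation implies contact for the original relation on a reflected copy of the support of the remaining summands. On the other hand, each gap in the support of $F$ contains an interval on which contact is impossible. Playing these two facts against each other shows that the support is the whole line, and so contact holds everywhere. For the uniform statement we must also handle sequences of laws that spread over many scales, develop atoms, or lose mass at infinity. The argument uses compactness and does not give an explicit $\delta$.

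The next example shows that the exception $\eb\neq\ub_{s-1}$ in (B) is needed. With $r=1$, it also shows that some restriction on the weights is needed in (A).

\begin{example}\label{ex:pareto}
Let $0<q<1$, $p=1-q$, $P(X=0)=p$ and $P(X>x)=q/x$ for $x\geq1$. This describes a Pareto claim that occurs with probability $q$. Since $1-F(1/x)=q\min(x,1)$, Theorem~\ref{thm:chsz} gives $F\in\Sch$. Let $s=r+1$. Almost surely, $\xbar{r}\leq1/r$ requires that there is no claim, and $\xbar{s}\leq1/r$ allows at most one claim, of size at most $s/r$. Hence
$$
P(\xbar{s}\leq\tfrac1r)=p^{r+1}+sp^rq\left(1-\tfrac rs\right)=p^r=P(\xbar{r}\leq\tfrac1r).
$$
\end{example}

If only one relation is assumed, contact is possible for every weight vector. The following construction is modelled on the St.\ Petersburg lottery, for which $\xbar{2}\geq_{st}X$ is known \citep{Vincent,CLW}.

\begin{proposition}\label{prop:clusters}
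Let $s\geq2$ and $p\in(0,1)$. There are an integer $N$ and positive numbers $m_1,m_2,\ldots$, with partial sums $p_i\uparrow1$, such that $p_N=p$ and
\begin{equation}\label{eq:rec}
p_i^s-m_i^s=p_{i-1}\qquad(i>N),
\end{equation}
and such that the following holds. Let $\tb$ be a weight vector of length $s$, let $\Lambda=4/\min_j\theta_j$, and let $F$ spread the mass $m_i$ uniformly over $[\Lambda^i,\Lambda^i+1]$ for each $i$. Then $F\in\mathcal H(\tb)$, and $F_{\tb}=F$ on $[\Lambda^i-1,\Lambda^i]$ for every $i>N$.
\end{proposition}

\section{Uniform approximation of the plug-in estimator}\label{sec:est}

\citet{LO} derive the Gaussian limit of $\F_{n,\tb}$ for a fixed continuous $F$. We need a version that is uniform in $F$. There is a probability space carrying a Brownian bridge $\BB$ and, for each $n$, independent uniform variables $U_{n,1},\ldots,U_{n,n}$ whose empirical process $\mathbb U_n$ satisfies $\|\mathbb U_n-\BB\|_\infty\to0$ almost surely \citep[Section~3.1]{SW}. We realize the sample from every $F$ on this space as $F^{-1}(U_{n,i})$. Put
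$$
\HH_{\tb}^F(x)=\sum_{j=1}^s\int\BB\left(F\left(\tfrac{x-z}{\theta_j}\right)\right)dF_{\tb_{-j}}(z),
$$
where $\tb_{-j}$ is $\tb$ without its $j$-th entry, and an empty linear combination is $0$.

\begin{proposition}\label{prop:approx}
Fix $s$. Almost surely, the following limits hold uniformly in $x\in\R$, in the weight vectors $\tb$ of length $s$, and in the CDFs $F$ and $G$.
\begin{enumerate}
\item $\sqrt n\,(\F_{n,\tb}-F_{\tb})(x)-\HH_{\tb}^F(x)\to0$ as $n\to\infty$.
\item $\HH_{\tb}^F(x)-\HH_{\tb}^G(x)\to0$ as $\|F-G\|_\infty\to0$.
\item $\HH_{\tb}^F(x)\to0$ as $\min\{F(x),1-F(x)\}\to0$.
\end{enumerate}
\end{proposition}

The process $\HH_{\tb}^F-\HH_{\eb}^F$ is centred Gaussian. Since $\BB\circ F$ has the covariances of the indicators $\mathbb I_{\{X\leq x\}}$, this process has the covariances of the variables $f_x(X)$, where
\begin{equation}\label{eq:infl}
f_x(u)=\sum_{j=1}^sF_{\tb_{-j}}(x-\theta_ju)-\sum_{j=1}^rF_{\eb_{-j}}(x-\eta_ju).
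\end{equation}
We write $\sigma_F^2(x)=\Var f_x(X)$.

\subsection{The variance in the Cauchy case}

At small levels, the critical value is governed by $\sigma_*^2=\sup_x\sigma_\C^2(x)$.

\begin{proposition}\label{prop:var}\
\begin{enumerate}
\item If $\eb=\ub_1$ and $\tb$ has length $s\geq3$, then $\sigma_*^2\leq0.171\,(s-1)$.
\item If $\eb=\ub_r$ and $\tb=\ub_{r+1}$ with $r\geq2$, then $\sigma_*^2\leq0.081$.
\item If $\eb=\ub_1$ and $\tb$ has length $2$, then $\sigma_*^2<4/27$.
\end{enumerate}
\end{proposition}

With suitable parameters, the laws of Example~\ref{ex:pareto} and Proposition~\ref{prop:clusters} have a variance larger than $\sigma_*^2$ at a point of contact. This is the source of the negative results below.

\section{The size of the Cauchy-based test}\label{sec:tests}

\subsection{Hypotheses involving several portfolios}

Theorem~\ref{thm:rigid} and Proposition~\ref{prop:approx} together give uniform control of the size.

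\begin{theorem}\label{thm:lf}
If $(\PP,\tb,\eb)$ is admissible, then the Cauchy law is asymptotically least favourable for it. Moreover, for all $\alpha\in(0,\frac12)$ and $\eps>0$,
$$
\sup\{R_{\alpha,n}(F):F\in\PP,\ d_\C(F)\geq\eps\}\longrightarrow0 .
$$
\end{theorem}

For sample means in the class $\Sch$, the answer is complete.

\begin{theorem}\label{thm:means}
Let $1\leq r<s$. The Cauchy law is asymptotically least favourable for $(\Sch,\ub_s,\ub_r)$ if and only if $s\geq r+2$. The same is true if $\Sch$ is replaced by the class of its continuous members.
\end{theorem}

For $(\D,\ub_s,\ub_1)$, the Cauchy law is thus asymptotically least favourable when $s\geq4$, and it is not when $s=2$. We have not settled the case $s=3$.

\subsection{Hypotheses involving a single portfolio}

We now take the null hypothesis of \citet{LO} with $\eb=\ub_1$, namely $F\in\mathcal H(\tb)$.

\begin{theorem}\label{thm:single}
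Let $s\geq2$ and $\eb=\ub_1$.
\begin{enumerate}
\item For every weight vector $\tb$ of length $s$ there is an absolutely continuous $F\in\mathcal H(\tb)$ such that
\begin{equation}\label{eq:fail}
\frac1\alpha\liminf_{n\to\infty}R_{\alpha,n}(F)\longrightarrow\infty\qquad\text{as }\alpha\to0.
\end{equation}
\item Let $\alpha\in(0,\frac12)$ and $\eps>0$. For every weight vector $\tb$ of length $s$ whose largest entry is close enough to one, there is an absolutely continuous $F\in\mathcal H(\tb)$ such that $\liminf_nR_{\alpha,n}(F)\geq1-\eps$.
\end{enumerate}
\end{theorem}

These results determine how a rejection should be read. Take $\tb=\ub_{10}$, one of the pool sizes in the application of \citet{LO}. By case (C), the Cauchy-based test has the correct asymptotic size for the hypothesis that both $\xbar{2}$ and $\xbar{5}$ dominate $X$. At small levels, it does not have the correct size for the weaker hypothesis $\xbar{10}\geq_{st}X$.

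\subsection{A test for all portfolios at once}

A test based on one weight vector cannot detect every departure from $\D$. This can be remedied without giving up the Cauchy calibration. Fix $\alpha\in(0,\frac12)$. Let $c_\alpha$ and $k_\alpha$ be the smallest $(1-\alpha)$-quantiles of $\sup_x(\HH^\C_{\ub_4}-\HH^\C_{\ub_1})(x)$ and of $\|\BB\|_\infty$, respectively, and put
$$
W_n=\max\left\{T_n(\ub_4,\ub_1),\ \frac{c_\alpha}{3k_\alpha}\sup_{0<t<1}T_n\bigl((t,1-t),\ub_1\bigr)\right\}.
$$

\begin{corollary}\label{cor:omni}
Reject when $W_n$ is at least its $(1-\alpha)$-quantile under $\C$. The supremum over $\D$ of the rejection probability tends to $\alpha$. The power tends to one along every sequence $\Fn$ such that $\sqrt n\,\sup_x(\Fn_{\tb}-\Fn)(x)\to\infty$ for some fixed weight vector $\tb$. In particular, the test is consistent against every $F\notin\D$.
\end{corollary}

\appendix
\section{Proofs}

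\subsection{Three lemmas on contact}

Fix a weight vector $\gb$ of length $k\geq2$ and a vector $\bb\in(0,\infty)^d$, $d\geq1$. Put
$$
\tau=\min_j\gamma_j,\qquad\kappa=1-\tau,\qquad B=\beta_1+\cdots+\beta_d.
$$
Let $\Xn$ be real random variables with CDFs $\Fn$ and left-continuous quantile functions $Q_n$. We call this sequence $(\gb,\bb)$\emph{-critical} if, for some $\eps>0$,
$$
\eps\leq\Fn(0)\leq1-\eps,\qquad\Delta_n:=\Fn-\Fn_{\gb}\geq0,\qquad E\,\Delta_n(-\bb\cdot\Xn)\to0.
$$
This property is preserved by passing to subsequences and by multiplying each $\Xn$ by a positive constant. For Borel sets $A_n$, it gives the implication
\begin{equation}\label{eq:principle}
\liminf_nP(-\bb\cdot\Xn\in A_n)>0\quad\Longrightarrow\quad\inf_{y\in A_n}\Delta_n(y)\to0.
\end{equation}

Limits will be random variables $Y$ with values in $(-\infty,+\infty]$, where addition is continuous. For such a limit, let $G$ and $G_{\gb}$ be the possibly defective CDFs of $Y$ and $\gb\cdot Y$. Let $S$ be the support of the restriction of the law of $Y$ to $\R$, and let $\ell=\inf S$. A \emph{gap} is a bounded component of $\R\setminus S$. A real number $y$ is \emph{touching} for $\gb$ if $G(y-)\leq G_{\gb}(y)$.

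\begin{lemma}\label{lem:compact}
After rescaling and passing to a subsequence, a critical sequence converges in law to a variable $Y$ with values in $(-\infty,+\infty]$ such that $0<P(Y<0)<1$. For every pair $(\gb,\bb)$ for which the sequence is critical, $G_{\gb}\leq G$ and all points of
$$
Z_{\bb}=\{-(\beta_1y_1+\cdots+\beta_dy_d):y_1,\ldots,y_d\in S\}
$$
are touching for $\gb$.
\end{lemma}

\begin{proof}
We first show that $\liminf\Fn(0-)>0$. Otherwise, along a subsequence, $\Fn(0-)\to0$ and $P(\Xn=0)\geq\eps/2$. Then $\Delta_n(0)\to0$ by \eqref{eq:principle}. This contradicts the bound $\Fn_{\gb}(0)\leq\Fn(0)^k+k\Fn(0-)$.

Thus $\sigma_n(\delta):=-Q_n(\delta)$ is positive for small $\delta$ and large $n$. By a diagonal argument, we may assume that all ratios $\sigma_n(\delta)/\sigma_n(\delta')$ and all probabilities $P(\Xn>\sigma_n(\delta))$ converge in $[0,\infty]$, for small rational $\delta,\delta'$. We claim that, for some $\delta_0$, the sequence $\sigma_n(\delta)/\sigma_n(\delta_0)$ is bounded for each $\delta$.

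Suppose not. Then there are rationals $\delta_j\downarrow0$ such that $\sigma_{n,j}=\sigma_n(\delta_j)$ satisfies $\sigma_{n,j+1}/\sigma_{n,j}\to\infty$ for each $j$. The numbers $q_j=\lim_nP(\Xn>\sigma_{n,j})$ decrease to some $q\leq1-\eps$. With probability at least $(\delta_{j+1}-\delta_{j+2})^d$, the variable $-\bb\cdot\Xn$ lies in $[B\sigma_{n,j+1},B\sigma_{n,j+2}]$. By \eqref{eq:principle}, this interval contains a point $y_n$ with $\Delta_n(y_n)\to0$. For large $n$ we have $y_n\geq\sigma_{n,j}$. Also for large $n$, we have $\gb\cdot\Xn>y_n$ whenever all $k$ copies are at least $-\sigma_{n,j+2}$ and one of them exceeds $\sigma_{n,j+3}$. Therefore
$$
q_j\geq1-(1-q_{j+3})^k-k\delta_{j+2}.
$$
Letting $j\to\infty$ gives $1-q\leq(1-q)^k$, and so $q=0$.

Now fix $j$ with $k(1-q_j-\delta_j)^{k-1}>3/2$ and $q_j+\delta_j<1$. Let $n$ be large and $y\geq\sigma_{n,j}$. If one copy is at most $-2y/\tau$ and the others lie in $[-y,y]$, then $\gb\cdot\Xn\leq-y$. These $k$ events are disjoint, so
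$$
\Fn(-y)\geq\Fn_{\gb}(-y)\geq\tfrac32\,\Fn(-2y/\tau).
$$
By iteration, $\Fn(-(2/\tau)^i\sigma_{n,j})\leq(2/3)^i$ for all $i$. Choosing $i$ with $(2/3)^i<\delta_{j+1}$ gives $\sigma_{n,j+1}\leq(2/\tau)^i\sigma_{n,j}$, a contradiction. This proves the claim.

Divide $\Xn$ by $\sigma_n(\delta_0)$ and take a subsequence that converges in law on $[-\infty,+\infty]$. By the claim, the limit $Y$ has no mass at $-\infty$. Moreover, $P(Y\leq-1)\geq\delta_0$ and $P(Y\geq0)\geq\eps$.

Consider any pair for which the sequence is critical. The inequality $G_{\gb}\leq G$ follows by taking limits. If $y\in Z_{\bb}$ and $h>0$, then $\liminf P(|-\bb\cdot\Xn-y|<h)>0$. Hence \eqref{eq:principle} gives $\Fn(y-h)\leq\Fn_{\gb}(y+h)+o(1)$. Let $n\to\infty$, and then let $h\downarrow0$ through values for which $y\pm h$ are continuity points. We obtain $G(y-)\leq G_{\gb}(y)$.
\end{proof}

\begin{lemma}\label{lem:facts}
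Let $Y$ take values in $(-\infty,+\infty]$, with $0<P(Y<0)<1$ and $G_{\gb}\leq G$.
\begin{enumerate}
\item If $(a,b)$ is a gap, then no point of $(a,\tau a+\kappa b)$ is touching.
\item If $\ell>-\infty$, then every interval $(\ell,\ell+h)$ contains a point that is not touching.
\item If $S$ is bounded above, then $P(Y=+\infty)>0$, and no point to the right of $S$ is touching.
\item If all points of an open interval $J$ are touching, then $G_{\gb}=G$ on $J$. If moreover $J=\R$, then $Y$ is finite almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The point $z=\tau a+\kappa b$ is in the support of $\gb\cdot Y$. For $a<y<z<y''<b$, this gives $G_{\gb}(y)<G_{\gb}(y'')\leq G(y'')=G(y-)$.

2. We show that $G_{\gb}(y)<G(y)$ for all $y>\ell$ close to $\ell$, using only that $Y$ is nondegenerate. If $G(\ell)>0$, this follows from $G_{\gb}(\ell)=G(\ell)^k<G(\ell)$ and right-continuity. Suppose that $G(\ell)=0$. On the event $\gb\cdot Y\leq y$, one copy is at most $y$ and all copies are at most $y^*=\ell+(y-\ell)/\tau$. Hence $G_{\gb}(y)\leq kG(y^*)^{k-1}G(y)$, where $G(y)>0$ and $G(y^*)\to0$ as $y\downarrow\ell$. In both cases, the continuity points of $G$ just to the right of $\ell$ are not touching.

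3. If $Y$ were bounded above, the preceding argument applied to $-Y$ would give $P(\gb\cdot Y\geq y)<P(Y\geq y)$ for some $y$. This contradicts $G_{\gb}\leq G$, so $P(Y=+\infty)>0$. For $y>\max S$ we then have $G_{\gb}(y)=G(y)^k<G(y)=G(y-)$.

4. Equality holds at the continuity points of $G$ in $J$, and therefore on $J$ by right-continuity. If $J=\R$, letting $y\to\infty$ gives $P(Y<\infty)^k=P(Y<\infty)>0$.
\end{proof}

\begin{lemma}\label{lem:gaps}
Let $Y$ be the limit, as in Lemma~\ref{lem:compact}, of a $(\gb,\bb)$-critical sequence. If $B\geq1$ and $\max_j\beta_j\leq\kappa$, then $S=\R$.
\end{lemma}

\begin{proof}
Take $L\in S$ with $L<0$. The point $B|L|$ belongs to $Z_{\bb}$, so it is touching. By Lemma~\ref{lem:facts}(3), the set $S\cap[B|L|,\infty)$ is not empty. Let $R$ be its smallest element.

It suffices to prove that $[L,R]\subset S$ for every such $L$. Indeed, if $\ell$ were finite, the choice $L=\ell$ would then give $Z_{\bb}\supset-B\,[0,B|\ell|]\supset[\ell,0]$, contrary to Lemma~\ref{lem:facts}(2). So $\ell=-\infty$, and letting $L\to-\infty$ gives $S=\R$.

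Suppose that $[L,R]$ contains a gap. Let $g$ be the largest length of such a gap. It is attained by finitely many gaps, which we call maximal. By the choice of $R$, and since $B\geq1$, each maximal gap $(a,b)$ satisfies
\begin{equation}\label{eq:window}
-BR\leq L\leq a<B|L|.
\end{equation}

\emph{Step 1: an interval on which $\Delta_n$ stays away from zero.} Let $(a,b)$ be a maximal gap and let $p=G(a)\in(0,1)$. Choose $a<y'<\tau a+\kappa b<y''<b$. By Lemma~\ref{lem:facts}(1), $G_{\gb}(y')<p$. Also, $G<p$ to the left of $a$ and $G>p$ to the right of $b$. Hence, for each sufficiently small $\delta>0$, we have $\delta<p-G_{\gb}(y')$ and, for all large $n$,
\begin{equation}\label{eq:quant}
y'<\tau Q_n(p-\delta)+\kappa Q_n(p+\delta)\leq\tau Q_n(p-\delta/2)+\kappa Q_n(p+2\delta)<y''.
\end{equation}
Fix one $\delta$ that works for all maximal gaps, and put
$$
a_n=Q_n(p-\delta),\qquad g_n=Q_n(p+\delta)-Q_n(p-\delta),\qquad I_n=[a_n,a_n+\kappa g_n).
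$$
Note that $\limsup a_n\leq a$ and $\liminf g_n\geq g$.

Let $y\in I_n$. If $y\leq y'$, then $\Delta_n(y)\geq p-\delta-G_{\gb}(y')-o(1)$. If $y>y'$, write the $k$ copies of $\Xn$ as $Q_n(U_j)$, with $U_j$ independent and uniform. Consider the event that one specified $U_j$ with weight $\tau$ lies in $[p-\delta,p-\delta/2]$, while the others lie in $[p+\delta,p+2\delta]$. It has probability $\delta^k/2$, and by \eqref{eq:quant} it implies $y<\gb\cdot\Xn\leq y''$. Thus
$$
\Delta_n(y)\geq\Fn(y')-\Fn_{\gb}(y'')+\delta^k/2\geq\Fn(y')-\Fn(y'')+\delta^k/2=\delta^k/2-o(1).
$$
Neither bound depends on $y$, so $\liminf_n\inf_{I_n}\Delta_n>0$.

\emph{Step 2: a bound on the increments of $Q_n$.} Pass to a subsequence along which the same maximal gap has the largest value of $g_n$. From now on, the notation of Step 1 refers to that gap. By \eqref{eq:window}, we can choose $0<h<g/2$ such that
\begin{equation}\label{eq:ends}
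-B(L+h)>a,\qquad-B(R-h)<y'.
\end{equation}
Since $L,R\in S$, there are nondegenerate compact intervals $J_L,J_R\subset(0,1)$ such that, for large $n$, $Q_n(J_L)\subset(L-h,L+h)$ and $Q_n(J_R)\subset(R-h,R+h)$. Let $J$ be their convex hull. We claim that there is $\nu>0$ such that, for all large $n$,
\begin{equation}\label{eq:incr}
Q_n(v+\nu)-Q_n(v)\leq g_n\qquad\text{whenever }v,\,v+\nu\in J.
\end{equation}
If not, then along a subsequence \eqref{eq:incr} fails for some $\nu_n\to0$ and $v_n\to v$, where $Q_n(v_n)\to a'$ and $Q_n(v_n+\nu_n)\to b'$. We have $b'-a'\geq g$, and $G=v$ on $(a',b')\subset[L-h,R+h]$. This interval contains neither $L$ nor $R$ and is longer than $h$. It therefore lies in $[L,R]$ and is a maximal gap. For large $n$, the offending increment is at most $Q_n(v+\delta)-Q_n(v-\delta)$. This is at most $g_n$ by our choice of gap, a contradiction.

\emph{Step 3: the variable $-\bb\cdot\Xn$ visits $I_n$.} Decrease $\nu$ so that each of $J_L$ and $J_R$ contains a cell of the grid $\nu\mathbb Z$. Call these cells $K_L$ and $K_R$. Move the cube $K_L^d$ to $K_R^d$ by a fixed sequence of steps, each of which adds $\nu$ to one coordinate. Follow any point $v\in K_L^d$ along these steps. For large $n$, by \eqref{eq:quant} and \eqref{eq:ends}, the quantity $-\sum_j\beta_jQ_n(v_j)$ starts above $a_n$ and ends below $a_n+\kappa g_n$. By \eqref{eq:incr}, each step lowers it by at most $g_n\max_j\beta_j\leq\kappa g_n$. Its first value below $a_n+\kappa g_n$ therefore lies in $I_n$. The translated cubes have disjoint interiors, and so
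$$
P(-\bb\cdot\Xn\in I_n)\geq\nu^d.
$$
Together with Step 1, this contradicts \eqref{eq:principle}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:contact}}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose that the first assertion fails. After translations, there are $\Fn\in\PP$ such that
$$
\eps\leq\Fn(0)\leq1-\eps,\qquad\Fn_{\eb}(0)-\Fn_{\tb}(0)\to0,\qquad d_\C(\Fn)>\eps.
$$
We shall show that a rescaled subsequence converges weakly to a Cauchy law. The convergence is then uniform by P\'olya's theorem, which is a contradiction.

Given $(\gb,\bb)$, put $w=1/(1+B)$ and form the weight vectors $\zb=(w,w\bb)$ and $\zb'=(w\gb,w\bb)$. Conditioning on the last $d$ summands gives
$$
\Fn_{\zb}(0)-\Fn_{\zb'}(0)=E\,\Delta_n(-\bb\cdot\Xn).
$$
The sequence is therefore $(\gb,\bb)$-critical provided that
\begin{equation}\label{eq:chain}
F_{\gb}\leq F\quad\text{and}\quad F_{\tb}\leq F_{\zb'}\leq F_{\zb}\leq F_{\eb}\qquad\text{for all }F\in\PP.
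\end{equation}

\emph{Case} (A). Take a largest entry of $\tb$ and a smallest one, at different positions, and let $w\leq1/2$ be their sum. Let $w\gb$ consist of these two entries and $w\bb$ of the others. Then \eqref{eq:chain} holds, $B\geq1$, and $\max_j\beta_j\leq\kappa$. By Lemmas~\ref{lem:compact} and \ref{lem:gaps}, we obtain a limit $Y$ with $S=\R$, and hence $Z_{\bb}=\R$. By Lemma~\ref{lem:facts}(4), $Y$ is finite and $G_{\gb}=G$. Being a weak limit, $G$ belongs to $\D$.

We now identify $G$. The $j$-fold Kronecker power $\gb^{\otimes j}$ satisfies $G_{\gb^{\otimes j}}=G$, and its largest entry tends to $0$. Given $t\in(0,1)$, divide its entries into two groups with totals $t_j\to t$ and $1-t_j$. Applying $G\in\D$ within each group gives
$$
Y\overset{d}{=}\gb^{\otimes j}\cdot Y\geq_{st}t_jY_1+(1-t_j)Y_2\geq_{st}Y.
$$
Hence $tY_1+(1-t)Y_2\overset{d}{=}Y$ for all $t$. The characteristic function $\phi$ of $Y$ thus satisfies $\phi(a+b)=\phi(a)\phi(b)$ for $a,b\geq0$, so it is an exponential on $[0,\infty)$. Since $Y$ is nondegenerate, its law is Cauchy.

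\emph{Case} (C). Let $\gb=\ub_k$, and let $\bb$ consist of $k(l-1)$ entries equal to $1/k$. Then $\zb'=\ub_{kl}$ and $\zb\cdot X\geq_{st}\xbar{l}\geq_{st}X$, so \eqref{eq:chain} holds. Also $B=l-1\geq1$ and $1/k\leq\kappa$. Lemmas~\ref{lem:compact} and \ref{lem:gaps} give a limit with $S=\R$. The sequence is also critical with $k$ and $l$ interchanged. Consequently $Y$ is finite and $G_{\ub_k}=G_{\ub_l}=G$.

The rest is classical \citep[see][]{KLR}. The identity $\phi(ka)=\phi(a)^k$ excludes zeros of $\phi$, since they would accumulate at $0$. With the continuous logarithm, $a^{-1}\log\phi(a)$ is continuous on $(0,\infty)$ and invariant under multiplication of $a$ by $k$ and by $l$. These two numbers generate a dense subgroup, so the function is constant and $Y$ is Cauchy.

\emph{Case} (B). The assumptions imply $s\geq3$. Pad $\eb$ to length $s-1$ and put $\zb=(1-\lambda)\eb+\lambda\ub_{s-1}$, where $0<\lambda<1$. Write $\zb=(w,w\bb)$, with $w$ its largest entry and $d=s-2$. Let $\gb=(t,1-t)$. Then $\zb'\prec\zb\prec\eb$. As $\lambda,t\to0$, we have $\Sigma_j(\zb')\to\Sigma_j(\eb)$ for each $j$. Hence $\tb\prec\zb'$ for all $\lambda,t\in(0,t_0)$, with a suitable $t_0<1/2$, and \eqref{eq:chain} holds for these values.

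Since $\eb\neq\ub_{s-1}$, the number $B=1/w-1$ runs through an open interval as $\lambda$ varies. Choose a subinterval $(c_1,c_2)$ with $c_1>0$ and either $c_2<1$ or $c_1>1$. If $s=3$, then $w>1/2$, and so $c_2<1$.

Take a limit $Y$ from Lemma~\ref{lem:compact}. Let $K$ be the set of points that are touching for $(t,1-t)$ for every $t<t_0$. Then $K$ contains $Z_{\bb}$ for each of the vectors $\bb$ above. In particular,
\begin{equation}\label{eq:reflect}
-cS\subset K\qquad\text{for all }c\in(c_1,c_2).
\end{equation}
As $S$ has a negative point, $K$ contains an open interval $J\subset(0,\infty)$. On $J$ we have $G_{(t,1-t)}=G>0$ for $t<t_0$. As $t\to0$, $G_{(t,1-t)}\to P(Y<\infty)\,G$ at the continuity points of $G$. It follows that $Y$ is finite, and then $S$ is unbounded above by Lemma~\ref{lem:facts}(3). Letting $t\to0$ in Lemma~\ref{lem:facts}(1) shows that $K$ meets no gap. Thus
\begin{equation}\label{eq:KS}
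K\cap(\ell,\infty)\subset S.
\end{equation}

Suppose that $\ell>-\infty$. Let $\varphi$ be a nondecreasing $C^1$ function whose derivative is not identically zero and has compact support in $J$. Since $J\subset S$, we have $E\varphi'(Y)>0$. For $t<t_0$ and $N>0$,
$$
E\varphi\bigl((1-t)Y_1+t\min(Y_2,N)\bigr)\leq E\varphi\bigl((1-t)Y_1+tY_2\bigr)=E\varphi(Y).
$$
The derivative in $t$ of the integrand on the left is bounded, because $\min(Y_2,N)$ is bounded and $\varphi'$ has compact support. Differentiating at $t=0$ gives
$$
E[\min(Y,N)]\,E\varphi'(Y)\leq E[Y\varphi'(Y)].
$$
Hence $Y$ is integrable. We conclude by the usual finite-mean argument \citep[cf.][]{CEW}. The variables $(Y_1+Y_2)/2\geq_{st}Y$ have the same mean, so they have the same law. Iteration and the law of large numbers then make $Y$ constant, a contradiction.

So $\ell=-\infty$. By \eqref{eq:reflect} and \eqref{eq:KS}, $S$ is mapped into itself by multiplication by any element of $\bigcup_{j\geq1}(c_1^{2j},c_2^{2j})$. If $c_2<1$, this union contains an interval $(0,h)$. Since $S$ is closed and unbounded in both directions, $S=\R$ and hence $K=\R$. If $c_1>1$, the union contains a half-line, so $S$ contains two opposite half-lines. In this case $d\geq2$, so $Z_{\bb}=\R$ and again $K=\R$. Thus $G\in\D$ and $G_{(t,1-t)}=G$ for $t<t_0$. As in case (A), $G$ is a Cauchy law.

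For the last assertion, equality at a point with $0<F(x)<1$ gives $d_\C(F)=0$. Then $F$ is a uniform limit of Cauchy CDFs. It is therefore continuous, and it is a Cauchy CDF by the convergence of types theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clusters}]
We choose the masses so that, with $p_0=0$,
\begin{equation}\label{eq:masses}
sm_i^{s-1}\leq1\quad\text{and}\quad p_i^s-m_i^s\leq p_{i-1}\qquad\text{for all }i\geq1.
\end{equation}
With $\psi(z)=z-z^s$, the second condition reads $\psi(m_i)\leq\psi(p_i)$. Put $m_1=\cdots=m_N=p/N$. By concavity of $\psi$, \eqref{eq:masses} holds for $i\leq N$ if $N$ is large.

For $a\in(0,1)$, the function $m\mapsto(a+m)^s-m^s$ is strictly increasing. It is smaller than $a$ at $m=0$ and larger than $a$ at $m=1-a$. So it equals $a$ at a unique $m(a)\in(0,1-a)$, which is continuous in $a$. By convexity, $a\geq s\,m(a)^{s-1}a$. Put $m_i=m(p_{i-1})$ for $i>N$. Then \eqref{eq:rec} and \eqref{eq:masses} hold, and $p_i\uparrow1$ because $m(\cdot)$ is continuous and positive.

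Call $[\Lambda^i,\Lambda^i+1]$ the $i$-th cluster, and let $\theta_*=\min_j\theta_j$. Suppose that the highest cluster visited by $X_1,\ldots,X_s$ is the $i$-th, and that not all of them lie in it. Then $i\geq2$ and
$$
\Lambda^{i-1}+1<\theta_*\Lambda^i\leq\tb\cdot X\leq\Lambda^i+1-\theta_*(\Lambda^i-\Lambda^{i-1})<\Lambda^i-1.
$$
Hence $F_{\tb}=p_i^s-m_i^s$ on $[\Lambda^i-1,\Lambda^i]$. This proves the stated equality. By monotonicity, it also gives $F_{\tb}\leq F$ outside the clusters. If all variables lie in the $i$-th cluster and $\tb\cdot X\leq\Lambda^i+y$, where $0\leq y\leq1$, then one of them is at most $\Lambda^i+y$. Therefore
$$
F_{\tb}(\Lambda^i+y)\leq p_i^s-m_i^s+sm_i^sy\leq p_{i-1}+m_iy=F(\Lambda^i+y),
$$
which completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:est}}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Fix an outcome for which $\BB$ is continuous and $\|\mathbb U_n-\BB\|_\infty\to0$. Let $h:\R\to[0,1]$ be monotone, let $G_1,G_2$ be CDFs, and let $b$ be a polynomial. The sets $\{h>v\}$ are half-lines, and $b(h(z))=b(0)+\int_0^1b'(v)\mathbb I_{\{h(z)>v\}}\,dv$. Therefore
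\begin{equation}\label{eq:modulus}
\left|\int\BB\circ h\,d(G_1-G_2)\right|\leq2\sup_{[0,1]}|\BB-b|+\|G_1-G_2\|_\infty\int_0^1|b'(v)|\,dv.
\end{equation}
So the left side tends to $0$ with $\|G_1-G_2\|_\infty$, uniformly in $h$, $G_1$ and $G_2$.

We have $\sqrt n\,(\F_n-F)=\mathbb U_n\circ F$. Replacing $F$ by $\F_n$ in one summand at a time gives
$$
\sqrt n\,(\F_{n,\tb}-F_{\tb})(x)=\sum_{j=1}^s\int\mathbb U_n\left(F\left(\tfrac{x-z}{\theta_j}\right)\right)dG_{n,j}(z).
$$
Here $G_{n,j}$ is the CDF of $\sum_{i\neq j}\theta_iX_i$ when $X_i$ has law $\F_n$ for $i<j$ and law $F$ for $i>j$. The same replacement argument shows that $\|G_{n,j}-F_{\tb_{-j}}\|_\infty\leq s\|\mathbb U_n\|_\infty/\sqrt n$. Substituting $\BB$ for $\mathbb U_n$ and using \eqref{eq:modulus} proves assertion 1.

Assertion 2 follows from \eqref{eq:modulus}, the uniform continuity of $\BB$, and $\|F_{\tb_{-j}}-G_{\tb_{-j}}\|_\infty\leq s\|F-G\|_\infty$.

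For assertion 3, note that $F((x-z)/\theta_j)$ has mean $F_{\tb}(x)$ under $dF_{\tb_{-j}}(z)$. Moreover, $F_{\tb}(x)\leq sF(x)$ and $1-F_{\tb}(x)\leq s(1-F(x))$. The assertion follows from Markov's inequality and $\BB(0)=\BB(1)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $X$ be standard Cauchy and fix $x$. Put $g_t(u)=\C((x-tu)/(1-t))$ for $0\leq t<1$, and $g_1(u)=\mathbb I_{\{u\leq x\}}$. The variables $e_t=g_t(X)-\C(x)$ are centred, $e_0=0$, and
$$
f_x(X)-Ef_x(X)=\sum_je_{\theta_j}-\sum_je_{\eta_j}.
$$
Let $\xi=(u-\mathrm i)/(u+\mathrm i)$ and $\chi=-2\mathrm i/(x-\mathrm i)$. For $0<t<1$, direct calculation gives $|1-t\chi|<1$ and
$$
\partial_tg_t(u)=\frac1\pi\,\frac{x-u}{(1-t)^2+(x-tu)^2}=\frac1\pi\operatorname{Im}\frac{\chi\xi}{1-(1-t\chi)\xi}.
$$
When $u=X$, the variable $\xi$ is uniform on the unit circle. Expanding in powers of $\xi$ and using Parseval's identity, we obtain
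$$
E[\partial_ae_a\,\partial_be_b]=\frac1{2\pi^2}\operatorname{Re}\frac{|\chi|^2}{1-(1-a\chi)(1-b\overline\chi)}
=\frac1{\pi^2}\operatorname{Re}\frac1{a+b-2ab-\mathrm ix(a-b)}.
$$
This lies between $0$ and $\pi^{-2}(a+b-2ab)^{-1}$, its value at $x=0$. So the increments of $e_t$ are nonnegatively correlated, and their variances are largest at $x=0$. The upper bound is invariant under $(a,b)\mapsto(1-a,1-b)$. Hence $\Var e_t\leq t\rho(t)$ and $\Var(e_1-e_t)\leq(1-t)\rho(1-t)$, where
$$
\rho(t)=\frac1{\pi^2}\int_0^1\!\!\int_0^1\frac{da\,db}{a+b-2tab}.
$$
The function $\rho$ is increasing and convex, with $\rho(0)=2\log2/\pi^2<0.1405$. At $x=0$, the variable $g_{1/2}(X)$ is uniform and $g_1(X)$ is a fair Bernoulli variable. Thus $\rho(1/2)=1/6$ and $\rho(1)=1/4$.

1. Since $e_t-te_1=(1-t)e_t-t(e_1-e_t)$, we have
$$
\Var(e_t-te_1)\leq t(1-t)\{(1-t)\rho(t)+t\rho(1-t)\}.
$$
The expression in braces is symmetric about $t=1/2$. For $t\leq1/2$, convexity bounds it by
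$$
\tfrac t3+(1-2t)\left(0.1405(1-t)+\tfrac t4\right)\leq0.1405+0.162\,t-0.219\,t^2<0.171.
$$
Summing the variables $e_{\theta_j}-\theta_je_1$ and using the Minkowski and Cauchy--Schwarz inequalities gives
$$
\sigma_\C^2(x)\leq0.171\Bigl(\sum_j\sqrt{\theta_j(1-\theta_j)}\Bigr)^2\leq0.171\,(s-1).
$$

2. With $s=r+1$, we have $se_{1/s}-re_{1/r}=e_{1/s}-r(e_{1/r}-e_{1/s})$. On the square $[1/s,1/r]^2$, whose side is $1/(rs)$, we have $a+b-2ab\geq2r/s^2$. Hence
$$
\sigma_\C^2(x)\leq\frac1{6s}+\frac1{2\pi^2r}\leq\frac1{18}+\frac1{4\pi^2}<0.081.
$$

3. Let $p=\C(x)$ and $q=1-p$. Let $U$ and $V$ be independent, with the laws of $X$ given $X<x$ and given $X>x$. Put
$$
K=\mathbb I_{\{\theta_1U+\theta_2V\leq x\}}+\mathbb I_{\{\theta_2U+\theta_1V\leq x\}}-1.
$$
Since $p=\C_{\tb}(x)=p+pq\,EK$, we have $EK=0$. Write $a(U)=E[K\mid U]$ and $b(V)=E[K\mid V]$, where $a$ and $b$ are continuous. By \eqref{eq:infl}, $f_x-p$ equals $qa$ on $(-\infty,x)$ and $pb$ on $(x,\infty)$. Thus
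$$
\sigma_\C^2(x)=pq^2Ea(U)^2+p^2qEb(V)^2\leq\tfrac4{27}\{Ea(U)^2+Eb(V)^2\}.
$$
By Bessel's inequality, the expression in braces is at most $EK^2\leq1$. It can equal one only if $a(U)+b(V)=K\in\{-1,1\}$ almost surely. The continuous function $a(u)+b(v)$ would then be a nonzero constant on $(-\infty,x)\times(x,\infty)$, contrary to $EK=0$. So $\sigma_\C^2(x)<4/27$ for each $x$. Finally, $\sigma_\C^2$ is continuous and vanishes at $\pm\infty$, so its supremum is attained.
\end{proof}

\subsection{Proofs for Section~\ref{sec:tests}}

We work on the probability space of Section~\ref{sec:est} and put $M=\sup_x(\HH_{\tb}^\C-\HH_{\eb}^\C)(x)$. By Proposition~\ref{prop:approx}, $\sqrt n\,T_n(\tb,\eb)\to M$ almost surely when $F=\C$.

We use two facts about the supremum of an almost surely bounded, separable, centred Gaussian process. First, its law has no atoms, except possibly at the left end of its support \citep{Tsirelson}. Second, its mean is finite, and it exceeds the mean by more than $z>0$ with probability at most $\exp(-z^2/(2v))$, where $v$ is the supremum of the variances \citep[Theorem~2.1.1]{AT}.

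\begin{lemma}\label{lem:crit}
Let $\tb$ be longer than $\eb$.
\begin{enumerate}
\item For $\alpha\in(0,\frac12)$, the sequence $c_{\alpha,n}$ is bounded, and each of its limit points $c$ satisfies $c>0$ and $P(M>c)=P(M\geq c)=\alpha$.
\item If $F_{\tb}(x)=F_{\eb}(x)$ and $\sigma_F^2(x)>\sigma_*^2$ for some $x$, then \eqref{eq:fail} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $0\leq M\leq(s+r)\|\BB\|_\infty$. So the support of $M$ begins at $0$, and $M$ has no atoms in $(0,\infty)$. For $F=\C$, the function $f_x$ has limits $s-r$ at $-\infty$ and $0$ at $+\infty$. Hence $\sigma_\C^2(x)>0$ and $P(M>0)\geq1/2$. Convergence in law implies that $c_{\alpha,n}$ is bounded and that each limit point is a $(1-\alpha)$-quantile of $M$. The assertion follows.

2. By the Gaussian tail bound, $\limsup_nc_{\alpha,n}\leq EM+\sigma_*\sqrt{2\log(1/\alpha)}$. Under $F$, the variable $\sqrt n\,T_n(\tb,\eb)$ is at least $\sqrt n\,(\F_{n,\tb}-\F_{n,\eb})(x)$, which converges to a centred normal variable with variance $\sigma_F^2(x)$. Hence $\liminf_nR_{\alpha,n}(F)\geq\alpha^{\sigma_*^2/\sigma_F^2(x)+o(1)}$ as $\alpha\to0$.
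\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lf}]
Let $\Fn\in\PP$ be any sequence, and draw the $n$-th sample from $\Fn$. By Proposition~\ref{prop:approx}(1), almost surely,
\begin{equation}\label{eq:expansion}
\sqrt n\,T_n(\tb,\eb)=\sup_x\left\{(\HH_{\tb}^{\Fn}-\HH_{\eb}^{\Fn})(x)-\sqrt n\,(\Fn_{\eb}-\Fn_{\tb})(x)\right\}+o(1).
\end{equation}
The subtracted term is nonnegative, and the Gaussian term is bounded by $(s+r)\|\BB\|_\infty$.

Suppose that $d_\C(\Fn)\geq\eps$ along a subsequence, and let $0<\eps'<\eps$. By Theorem~\ref{thm:rigid}, the subtracted term tends to infinity uniformly on $\{x:\eps'\leq\Fn(x)\leq1-\eps'\}$. Outside this set, Proposition~\ref{prop:approx}(3) bounds the Gaussian term by a quantity that does not depend on $n$ and tends to $0$ with $\eps'$. Hence $\sqrt n\,T_n(\tb,\eb)\to0$ almost surely, and $R_{\alpha,n}(\Fn)\to0$ by Lemma~\ref{lem:crit}(1). This proves the second assertion.

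Suppose instead that $d_\C(\Fn)\to0$ along a subsequence. By affine invariance, we may assume that $\|\Fn-\C\|_\infty\to0$. Then \eqref{eq:expansion} and Proposition~\ref{prop:approx}(2) give $\limsup\sqrt n\,T_n(\tb,\eb)\leq M$ almost surely. By Lemma~\ref{lem:crit}(1), $\limsup R_{\alpha,n}(\Fn)\leq\alpha$.

Every subsequence has a further subsequence of one of these two kinds. Therefore $\limsup_n\sup_{F\in\PP}R_{\alpha,n}(F)\leq\alpha$. Finally, $\C\in\PP$ and $R_{\alpha,n}(\C)\to\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:means}]
If $s\geq r+2$, the triple satisfies (B), and Theorem~\ref{thm:lf} applies. Its conclusion also holds for the continuous members of $\Sch$, since $\C$ is one of them.

Let $s=r+1$, take $F$ from Example~\ref{ex:pareto}, and let $x=1/r$. By \eqref{eq:infl}, $f_x$ equals $p^r$ at $0$, equals $sp^r$ on $(1,s/r]$, and vanishes on $(s/r,\infty)$. These three sets have probabilities $p$, $q/s$ and $qr/s$. The mean of $f_x(X)$ is therefore $p^r$, and
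$$
\sigma_F^2(x)=rq(1-q)^{2r}.
$$
Choose $q=1/(2r+1)$. This variance is $4/27$ for $r=1$, and it is at least $2/(5e)>0.14$ for $r\geq2$. Proposition~\ref{prop:var} and Lemma~\ref{lem:crit}(2) give \eqref{eq:fail}.

To obtain continuous laws, add to $X$ an independent centred Cauchy variable with scale $h$. The resulting law is continuous and belongs to $\Sch$. The lower bound in Lemma~\ref{lem:crit}(2) uses only $(\F_{n,\ub_s}-\F_{n,\ub_r})(1/r)$. Under $F$, almost surely no average of $r$ or $s$ sample points, repetitions allowed, equals $1/r$. For fixed $n$, this difference is therefore almost surely unchanged once $h$ is small enough. So the same lower bound holds for the supremum of the rejection probability over the continuous members of $\Sch$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Take $F$ from Proposition~\ref{prop:clusters}, and let $x_i=\Lambda^i$ with $i>N$. Almost surely, $\tb\cdot X\leq x_i$ holds exactly when all variables lie in the first $i$ clusters and not all lie in the $i$-th. Hence $f_{x_i}(X)$ equals
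$$
sp_i^{s-1}-1,\qquad s(p_i^{s-1}-m_i^{s-1}),\qquad\text{or}\qquad0,
$$
according as $X$ lies below, in, or above the $i$-th cluster. By \eqref{eq:rec}, its mean is $(s-1)p_{i-1}$. Conditioning on whether $X$ lies above the $i$-th cluster gives
\begin{equation}\label{eq:V}
\sigma_F^2(x_i)=\frac{1-p_i}{p_i}(s-1)^2p_{i-1}^2+\frac{p_{i-1}m_i}{p_i}\,(1-sm_i^{s-1})^2.
\end{equation}

1. By Lemma~\ref{lem:crit}(2), it is enough to choose $p$ so that $\sigma_F^2(x_{N+1})>\sigma_*^2$. Write $m=m_{N+1}$ and $z=p+m$, so that \eqref{eq:rec} becomes $m-m^s=z-z^s$.

For $s=2$, take $p=2/3$ and $m=1/6$. Then \eqref{eq:V} equals $4/27$. For $s=3$, take $p=11/19$ and $m=5/19$. Then \eqref{eq:V} exceeds $0.36>2\cdot0.171$.

For $s\geq4$, define $z$ by $z^{s-1}=0.7$, so that $z>0.88$. The equation $m-m^s=0.3z$ has a root $m\in(0,1/3)$, and we take $p=z-m$. Since $m/z=0.3/(1-m^{s-1})$, we have $0.3\leq m/z\leq0.3+3^{-s}$. Put $\mu=\log(10/7)$ and $h=\mu/(s-1)$. Then $z(1-z)=e^{-h}-e^{-2h}\geq h-\frac32h^2$. The first term of \eqref{eq:V} is $(s-1)^2z(1-z)(p/z)^2$, which is at least
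$$
\left(\mu(s-1)-\tfrac32\mu^2\right)\left(0.49-1.4\cdot3^{-s}\right)\geq0.174\,(s-1)-0.113.
$$
Here we used $(s-1)3^{-s}\leq1/27$. The second term is at least $0.88\cdot0.21\cdot(23/27)^2>0.13$. So \eqref{eq:V} exceeds $0.174\,(s-1)$. In all three cases, Proposition~\ref{prop:var} gives the required inequality.

2. Fix $p=1/2$, and let $Z_i=(\HH_{\tb}^F-\HH_{\ub_1}^F)(x_i)$ for $i>N$. By the formula for $f_{x_i}$, the joint law of these variables is the same for all $\tb$ of length $s$. We claim that $\sup_iZ_i>0$ almost surely.

By \eqref{eq:rec} and \eqref{eq:masses},
$$
m_i(1-1/s)\leq m_i-m_i^s=p_i-p_i^s\leq(s-1)(1-p_i).
$$
Hence $1-p_{i-1}=O(1-p_i)$. The functions $f_{x_i}$ are uniformly bounded, and $f_{x_i}$ is constant on a set of probability $p_{i-1}$. So the covariance of $Z_i$ with any fixed $Z_j$ is $O(1-p_i)$. By \eqref{eq:V}, $\Var Z_i$ is at least a constant multiple of $1-p_i$. Thus the correlation of $Z_i$ with $Z_j$ tends to $0$ as $i\to\infty$. Select a subsequence whose $j$-th term has correlation at most $2^{-j}$ in absolute value with all earlier terms. By Chebyshev's inequality, the proportion of positive terms along this subsequence tends to $1/2$ in probability. This proves the claim.

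We can therefore choose $c>0$ and $N'$, not depending on $\tb$, such that $P(\max_{N<i\leq N'}Z_i>c)\geq1-\eps$. Since all these $x_i$ are points of contact, Proposition~\ref{prop:approx} gives
$$
\liminf_nP\left(\sqrt n\,T_n(\tb,\ub_1)>c\right)\geq1-\eps\qquad\text{under }F.
$$
It remains to show that $M\to0$ almost surely as $\theta_1\to1$. Indeed, Lemma~\ref{lem:crit}(1) then gives $\limsup_nc_{\alpha,n}<c$ for $\theta_1$ close to one. We have
$$
\HH_{\tb}^\C(x)=\sum_{j=1}^s\int\BB\left(\C\left(\tfrac{x-(1-\theta_j)y}{\theta_j}\right)\right)d\C(y).
$$
The term with $j=1$ tends to $\BB(\C(x))=\HH_{\ub_1}^\C(x)$ uniformly in $x$, by the uniform continuity of $\BB$ and dominated convergence. For $j\geq2$ and any fixed $A$, the $\C$-measure of $\{y:|x-(1-\theta_j)y|\leq A\theta_j\}$ tends to $0$ uniformly in $x$. Since $\BB(0)=\BB(1)=0$, these terms tend to $0$ uniformly. Hence $M\to0$.
\end{proof}

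\begin{proof}[Proof of Corollary~\ref{cor:omni}]
Proposition~\ref{prop:approx} is uniform in $t$. So, under $\C$, the variable $\sqrt n\,W_n$ converges almost surely to the supremum $M'$ of a centred Gaussian process. This supremum is bounded by a multiple of $\|\BB\|_\infty$, and it is at least the variable $M$ associated with $(\ub_4,\ub_1)$. As in Lemma~\ref{lem:crit}(1), each limit point $c'$ of the critical values of $\sqrt n\,W_n$ satisfies $c'\geq c_\alpha>0$ and $P(M'>c')=P(M'\geq c')=\alpha$.

Let $\Fn\in\D$, and argue as in the proof of Theorem~\ref{thm:lf}. If $d_\C(\Fn)\to0$, then $\limsup\sqrt n\,W_n\leq M'$. If $d_\C(\Fn)\geq\eps$, then $\sqrt n\,T_n(\ub_4,\ub_1)\to0$. The Gaussian terms for two weights are bounded by $3\|\BB\|_\infty$, so in this case $\limsup\sqrt n\,W_n\leq c_\alpha\|\BB\|_\infty/k_\alpha$. In both cases, the upper limit of the rejection probability is at most $\alpha$. Under $\C$, the limit is $\alpha$.

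For the power, note that a weight vector $\tb$ of length $s\geq2$ is obtained from $\ub_1$ by splitting one entry into two, $s-1$ times. Each split raises the CDF by at most $\sup_{t,x}(F_{(t,1-t)}-F)(x)$. The assumption therefore gives $\sqrt n\,\sup_{t,x}(\Fn_{(t,1-t)}-\Fn)(x)\to\infty$. By Proposition~\ref{prop:approx}(1), $\sqrt n\,W_n\to\infty$ almost surely.
\end{proof}

\end{document}
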